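# The Price of Adapting to the Variance in Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-dependent risk bounds improve when the loss of the best hypothesis has small variance. Moment penalization attains such bounds without knowing that variance, and peeling shows that this ignorance costs only an iterated logarithm. That cost is measured against a uniform convergence bound. We determine the cost against the *best rate* of a rule that is trained on the labeled sample and told the variance. With $m$ training points and $u\ge m$ test points, the worst-case price is the factor $\min\{\sqrt{u/m},\,m^{1/4}\}$, up to logarithms. So every bounded convex problem has a nearly optimal variance-adaptive estimator when the split is balanced. In ordinary i.i.d. learning there may be none, even for finite classes and classes of polynomial growth. Furthermore, we design a bagged moment-penalized estimator that removes the price and certifies its own risk, using about $\min\{\sqrt{mu},\,m^{3/2}\}$ labels. Up to logarithms, no certificate needs fewer.

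## 1 Introduction

In transductive learning, a learner receives $m$ labeled points and is judged on $u$ given test points [Vapnik, 1998]. A central aim of the theory is to obtain risk bounds that improve on easy problems. One measure of easiness is $\mathcal V^*$, the variance of the loss of the best hypothesis.

[Xu and Zeevi, 2024] asked for optimal variance-dependent rates over general rich classes, and proposed a moment-penalized estimator in the i.i.d. setting. [Zhu *et al.*, 2025] brought this estimator to transductive learning. Both analyses bound a localized empirical process at each variance level and then combine the levels by peeling, at a cost of order $\log\log m$.

Peeling shows that a uniform convergence bound can be attained without knowing $\mathcal V^*$. For a given problem, however, that bound need not be the best rate, which may come from a different learner at each level. We ask the question behind these works: *does every learning problem have a single estimator that attains its optimal rate at all variance levels?*

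The answer depends on the size of the test set. We assume nothing about the hypothesis class, and use neither uniform convergence nor the Bernstein condition. Our main observation is that a distribution-free guarantee restricts the variance of the learner's own loss. The restriction weakens as the test set grows, and this determines the price.

Our contributions are as follows.

1. We prove that the worst-case price of adapting to the variance is $\min\{\sqrt{u/m},m^{1/4}\}$, up to logarithms, for every $m\le u\le\infty$ (Theorems 1 and 5).

2. We give a moment-penalized estimator with constant price and a data-dependent certificate of the same order. It uses about $\min\{\sqrt{mu},m^{3/2}\}$ labels. This number is optimal for certificates, and for $u\le m^{5/3}$ it is optimal even without one (Theorems 2 and 6).

3. We show that the price is already polynomial for standard classes. Up to logarithms, it can be $\sqrt d$ for classes of VC dimension $O(d)$, and $m^{\rho/(2+2\rho)}$ for classes of entropy $O(\varepsilon^{-2\rho})$ (Theorem 7).

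## 2 Related Work

Sample variance penalization is due to [Maurer and Pontil, 2009]. It was developed for richer classes in [Namkoong and Duchi, 2017; Foster and Syrgkanis, 2023; Xu and Zeevi, 2024]. Localized transductive bounds appear in [Tolstikhin *et al.*, 2014; Zhu *et al.*, 2025], and [Yang, 2026] recently matched the form of the inductive local Rademacher bounds. These results are stated through empirical process complexities. To our knowledge, adaptation to the minimax variance-dependent rate of an arbitrary problem has not been studied.

Costs of adaptation are classical in nonparametric estimation [Lepski, 1990; Brown and Low, 1996], and our level-by-level comparisons are inspired by Lepski's method. [Carmon and Hinder, 2024] study a similar worst-case ratio for unknown scale parameters in stochastic convex optimization. [Even-Dar *et al.*, 2008] study trade-offs between regrets to different comparators in online learning.

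Our upper bounds use changes of measure in the spirit of [Chapman and Robbins, 1951], together with bagging [Breiman, 1996]. Our lower bound combines two known phenomena. Memorizing labels gives a weak learner [Goldman *et al.*, 1995], and a weak signal spread over many coordinates cannot be detected [Ingster and Suslina, 2003]. The second also limits honest confidence sets [Li, 1989] and the estimation of learnability [Kong and Valiant, 2018].

## 3 Preliminaries

### 3.1 Notations

A *problem* consists of a space $\mathcal Z=\mathcal X\times\mathcal Y$, a convex action set $\mathcal A$, a class $\mathcal W$ of maps $\mathcal X\to\mathcal A$, and a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$ that is convex in the action. Every bounded loss has this form if randomized predictions are allowed and charged their expected loss. We assume the usual measurability conditions.

For a predictor $g$ and a distribution $P$, write

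$$\ell_g(z)=\ell(g(x),z),\qquad R(g)=P\ell_g,\qquad V(g)=\mathrm{Var}_P(\ell_g).$$

We work in the i.i.d. transductive setting, where training and test points are drawn independently from an arbitrary unknown $P$. The average test loss is $R_u$. We allow $u=\infty$ with $R_\infty=R$, which is ordinary statistical learning.

A *rule* maps the labeled sample to a predictor, possibly at random. The predictor need not lie in $\mathcal W$. Empirical risk minimization and moment penalization are rules. A *learner* may also read the test inputs.

Throughout, $u\ge m$, $L=\log m$, and $m$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put

$$\beta(V)=\sqrt{\frac{VL}{m}}+\frac Lm,\qquad \omega=\frac14\sqrt{\frac Lu}.$$

For a function $f$ with values in $[0,1]$ and a sample of size $n$, let $\hat P f$ be the sample mean and $\hat V(f)$ the unbiased sample variance. Set

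$$\nu_n(f)=\sqrt{\mathrm{Var}_P(f)+L/n},\qquad \hat\nu_n(f)=\sqrt{\hat V(f)+L/n}.$$

For a predictor we abbreviate $\nu(g)=\nu_m(\ell_g)$ and $\hat\nu(g)=\hat\nu_m(\ell_g)$. Both are at most $1$. Bernstein's inequality and Theorem 10 of [Maurer and Pontil, 2009] give the following.

**Lemma 1.** *For fixed $f$ and $n\ge m$, with probability at least $1-4/m$,*

$$\tfrac13\nu_n(f)\le\hat\nu_n(f)\le3\nu_n(f),\qquad |\hat Pf-Pf|\le2\nu_n(f)\sqrt{L/n}.$$

### 3.2 From Tuned Rates to Adaptation

**Definition 1 (Tuned rate).** *A rule with $m$ labels is $(V,\epsilon)$-accurate if, for every $P$ and every $w\in\mathcal W$ with $V(w)\le V$,*

$$\Pr\big(R_u>R(w)+\epsilon\big)\le m^{-8}.$$

*A nondecreasing function $\Phi\ge\beta$ on $[0,1]$ is a tuned rate if for each $V$ some rule is $(V,\Phi(V))$-accurate.*

The rule may depend on $V$. In particular, the minimax accuracy at level $V$, plus the Bernstein term $\beta(V)$ of a single hypothesis, is a tuned rate.

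**Definition 2 (Price of adaptation).** *A learner attains $\Phi$ at price $\Gamma$ if, for every $P$ and $w\in\mathcal W$,*

$$\Pr\big(R_u\le R(w)+\Gamma\,\Phi(2V(w))\big)\ge0.9 .$$

*It certifies $\Phi$ at price $\Gamma$ if it outputs a predictor $\hat g$ and a number $U$ such that, for every $P$ and $w\in\mathcal W$,*

$$\Pr\big(R(\hat g)\le U\le R(w)+\Gamma\,\Phi(2V(w))\big)\ge0.9 .$$

*We denote by $\Gamma^*(m,u)$ the infimum of the prices at which every tuned rate of every problem can be attained with $2m$ labels.*

Taking $w$ to be the best hypothesis gives bounds in terms of $\mathcal V^*$. The budget $2m$ allows sample splitting, as in [Zhu *et al.*, 2025].

We discretize a tuned rate as follows. Let $\epsilon_k=2^kL/m$ for $0\le k\le K$, where $K$ is the first index with $\epsilon_K\ge1$. Then $K+1\le2L$. Let $I_k=\{V:\Phi(V)\le\epsilon_k\}$. If $k<K$ and $I_k\neq\emptyset$, choose $V_k\in I_k$ with $V_k\ge\frac34\sup I_k$, and let $A_k$ be a $(V_k,\epsilon_k)$-accurate rule. Otherwise let $A_k$ be any rule.

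Given $P$ and $w$, let $k^*$ be the first index with $\epsilon_{k^*}\ge\min\{1,\Phi(2V(w))\}$. Then $\epsilon_{k^*}\le2\Phi(2V(w))$, and

$$A_k\text{ is }\big(\tfrac32V(w),\epsilon_k\big)\text{-accurate and }\epsilon_k\ge\beta(V(w))\quad\text{for all }k\ge k^*. \tag{1}$$

Nothing is guaranteed for $k<k^*$, and $k^*$ is unknown.

## 4 Upper Bounds for Adaptation

The natural approach is to choose among the rules $A_k$ by validation. But a rule that competes with a low-variance hypothesis may itself have a high-variance loss. Its validation error can then be of order $m^{-1/2}$, which destroys every faster rate. We first show how far accuracy controls this variance, and then give our estimators. Proofs are in the Appendix.

### 4.1 Variance Control by Tilting

**Lemma 2.** *Let $A$ be $(V(w),\epsilon)$-accurate with $\epsilon\ge L/m$. With probability at least $1-m^{-7}$, its output $g$ satisfies*

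$$R(g)+\omega\,\nu(g)\le R(w)+2\epsilon .$$

**Lemma 3.** *Let $A$ be $(\frac32V(w),\epsilon)$-accurate with $\epsilon\ge\beta(V(w))$. Fix a function $\varphi$ with $P\varphi=0$, $|\varphi|\le\frac12$ and $P\varphi^2\le L/(4m)$. With probability at least $1-m^{-3}$, the output $g$ satisfies*

$$R(g)+P(\varphi\,\ell_g)\le R(w)+3\epsilon .$$

**Remark 1.** Both lemmas say that an accurate rule can have large variance only if it beats the comparator by a proportional margin. Lemma 2 controls the whole variance, but becomes empty as $u\to\infty$. Lemma 3 holds for every $u$, but controls only one direction fixed in advance.

### 4.2 Upper Bounds for Top-down Hedging

When a candidate is too noisy to validate, Lemma 2 says that a small amount of it is enough. Our first estimator uses this at every level.

**Definition 3 (Hedged estimator).** *Train $g_k$ by $A_k$ on $m$ points. Compute $\hat R(g_k)=\hat P\ell_{g_k}$ and $\hat\nu(g_k)$ on another $m$ points. Extend $\hat R$ and $\hat\nu$ linearly to formal mixtures of the $g_k$. Put*

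$$\alpha=\frac{\omega}{12L},\qquad \omega_k=\frac\omega6+k\alpha,\qquad t_k=\frac{2\epsilon_k}{\alpha},\qquad \gamma_k=12\sqrt{\frac Lm}\,\min\{t_k,1\},$$

*and $\hat J_k=\hat R+\omega_k\hat\nu$, with $t_k=\infty$ if $u=\infty$. Let $j=0$ if $u\le m^{3/2}$, and $j=\lfloor\frac14\log_2m\rfloor$ otherwise. Start from $h_K=g_K$. For $k=K-1,\dots,j$:*

- *If $\hat\nu(h_{k+1})\ge t_k$, set $h_k=h_{k+1}$.*
- *Otherwise let $\lambda=\min\{1,t_k/\hat\nu(g_k)\}$ and $h'=(1-\lambda)h_{k+1}+\lambda g_k$. Set $h_k=h'$ if $\hat J_k(h')\le\hat J_k(h_{k+1})+\gamma_k$, and $h_k=h_{k+1}$ if not.*

*Output $h_j$.*

**Theorem 1.** *For every problem, tuned rate $\Phi$, distribution $P$ and $w\in\mathcal W$, with probability at least $1-Cm^{-c}$,*

$$R_u(h_j)\le R(w)+CL\,\min\Big\{\sqrt{u/m},\ m^{1/4}\Big\}\,\Phi(2V(w)).$$

**Remark 2.** When $u=O(m)$, one estimator attains the optimal variance-dependent rate up to a logarithm. This holds whichever rules are optimal at the individual levels.

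For rates indexed by the optimal *loss*, the price is constant for every $u$. Indeed $V(g)\le R(g)$, so a rule that competes with a small loss has small variance, and Lemma 1 validates it. The difficulty is specific to the variance.

### 4.3 Upper Bounds for Bagged Moment Penalization

We next ask how many labels remove the price entirely. Tuned rates can be nearly as small as $1/m$, so direct validation takes about $m^2$ labels. Far fewer suffice.

**Definition 4 (Bagged moment-penalized estimator).** *For a large absolute constant $C_1$, let*

$$B=\Big\lceil C_1\min\big\{\sqrt{Lu/m},\ \sqrt m\big\}\Big\rceil,\qquad n=Bm .$$

- *Take $B$ disjoint blocks of $2m$ points. In block $i$, train $g_{k,i}$ by $A_k$ on one half and compute $q_{k,i}=1/\hat\nu(g_{k,i})$ on the other. Put*
$$\bar g_k=\frac{\sum_iq_{k,i}\,g_{k,i}}{\sum_iq_{k,i}},\qquad f_k=\frac{\sum_iq_{k,i}\,\ell_{g_{k,i}}}{\sum_iq_{k,i}}.$$
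- *On $n$ further points compute $U_k=\hat Pf_k+12\,\hat\nu_n(f_k)\sqrt{L/n}$. Output $\hat g=\bar g_{\hat k}$ and $U=U_{\hat k}$, where $\hat k$ minimizes $U_k$.*

**Theorem 2.** *This estimator uses $3n\le C\min\{\sqrt{Lmu},\,m^{3/2}\}$ labels. For every problem, tuned rate $\Phi$, distribution $P$ and $w\in\mathcal W$, with probability at least $1-Cm^{-1/2}$,*

$$R(\hat g)\le U\le R(w)+10\,\Phi(2V(w)).$$

*If $u\ge n$, the same holds with $R_u(\hat g)$ in place of $R(\hat g)$.*

**Remark 3.** Bagging shrinks the part of the loss that changes from run to run. It cannot shrink the part common to all runs. That part lies along one fixed direction, so Lemma 3 controls it. Consequently, every tuned rate can be estimated from data, including rates that do not come from uniform convergence.

For test sets of moderate size, direct simulation also handles tuned learners that read the test inputs.

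**Theorem 3.** *Let $u<\infty$, and allow learners in place of rules in Definition 1. Every tuned rate is attained at price $2$ with $C(m+u)\log\log m$ labels.*

## 5 Lower Bounds for Adaptation

All our lower bounds come from one problem, with binary labels and a piecewise linear convex loss. They hold against learners that read the test inputs.

**Definition 5 (Two-bet problem).** *Fix $n\ge m$ and $0<\Delta\le\sigma^2\le c_0\sqrt m/n$, where $c_0$ is a small absolute constant. Let $D=\lfloor m/100\rfloor$, $\mathcal X=[D]$, $\mathcal Y=\{\pm1\}$, $\mathcal A=[-1,1]^2$, and*

$$\ell\big((a,b),(x,y)\big)=\frac12+\frac18\Big(4\sigma^2|a|+\Delta|b|-(\sigma a+b)\,y\Big).$$

*The class $\mathcal W$ consists of $w_0\equiv(0,0)$ and $w_s(x)=(s_x,0)$ for $s\in\{\pm1\}^D$.*

Under $P_0$, the input is uniform and the label is an independent fair sign. Under $P_s$, the input is uniform and $\mathbb E[y\mid x]=12\sigma s_x$. The unique best hypothesis under $P_0$ is $w_0$, with risk $\frac12$ and $\mathcal V^*=0$. Under $P_s$ it is $w_s$, with risk $\frac12-\sigma^2$ and $\mathcal V^*\le\sigma^2/64$.

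**Theorem 4.** *The two-bet problem has the following properties.*

*(i) It has the tuned rate*

$$\Phi(V)=\beta(V)+C\Big(\Delta+\frac{L^2}m+\sqrt{\frac Lu}\Big)\,\mathbf 1\{V>\sigma^2/128\}.$$

*(ii) Every learner with $n$ labels satisfies at least one of*

$$\Pr_{P_0}\Big(R_u\ge R(w_0)+\frac{c\,\Delta}{L}\sqrt{\frac mn}\Big)\ge0.2,\qquad \mathbb E_s\Pr_{P_s}\Big(R_u\ge R(w_s)+\frac{\sigma^2}2\Big)\ge0.26,$$

*where $s$ is uniform on $\{\pm1\}^D$.*

*(iii) If a learner with $n$ labels has $\Pr_{P_0}(R(\hat g)\le U)\ge0.9$, then $\Pr_{P_s}(U\ge R(w_s)+\sigma^2)\ge0.89$ for some $s$.*

**Remark 4.** Hypotheses place small bets $a$. The tuned rule leaves the class and places large bets $b$ on the labels it has memorized. It then matches every hypothesis, even when the signal is too weak to detect, but it pays the fee $\Delta$. A rule told that $\mathcal V^*=0$ can decline the fee. An adaptive learner must decide whether to pay without being able to detect what it gains.

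Together with Theorem 1, this determines the price.

**Theorem 5 (Price of adaptation).** *For every $m\le u\le\infty$,*

$$\frac{c}{L^2}\min\Big\{\sqrt{\frac um},\,m^{1/4}\Big\}\ \le\ \Gamma^*(m,u)\ \le\ CL\,\min\Big\{\sqrt{\frac um},\,m^{1/4}\Big\}.$$

**Remark 5.** For $u\ge m^{3/2}$, the hard problem has the dimension-free tuned rate $C\beta(V)$ at every level. Yet every learner has, up to logarithms, either excess risk $m^{-3/4}$ where the tuned rate is $m^{-1}$, or excess risk $m^{-1/2}$ where it is $m^{-3/4}$.

The lower bound also holds for a fixed population sampled without replacement, when $u\ge m^{11}$. The training sample is then within total variation $m^{-9}$ of an i.i.d. sample, and test and population errors differ by at most $m^{-10}$. So (i) persists, and (ii) applies to populations drawn at random.

**Theorem 6 (Number of labels).** *Let $\Gamma\ge1$ and $n\ge m$. If every tuned rate can be certified at price $\Gamma$ with $n$ labels, then*

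$$n\ge c\,\min\{\sqrt{mu},\,m^{3/2}\}/(\Gamma L)^2 .$$

*If every tuned rate can be attained at price $\Gamma$ with $n$ labels, then*

$$n\ge c\,\min\{\sqrt{mu},\,m^{4/3}\}/(\Gamma L)^2 .$$

Finally, the obstruction does not require a large class.

**Theorem 7 (VC classes and classes of polynomial growth).** *Let $u=\infty$, and give the learner $2m$ labels.*

*(i) For $L\le d\le c\sqrt m$, some problem with $\log|\mathcal W|\le Cd$ has a tuned rate whose price is at least $c\sqrt d/L^2$.*

*(ii) For $0<\rho\le1$ and $m$ large in terms of $\rho$, some problem with*

$$\log\mathcal N(\varepsilon,\ell\circ\mathcal W,\|\cdot\|_\infty)\le C\varepsilon^{-2\rho}\quad\text{for all }\varepsilon>0$$

*has a tuned rate whose price is at least $c\,m^{\rho/(2+2\rho)}/L^2$. Here $\mathcal N$ is the covering number.*

**Remark 6.** In (ii), the tuned rate is $C\beta(V)$ and the critical variance is $\mathcal V^*\asymp m^{-1/(1+\rho)}$. A learner that is nearly optimal at zero variance must incur excess risk of order $\sqrt{(\mathcal V^*)^{1-\rho}/m}$ there. This is the rate of moment penalization in [Xu and Zeevi, 2024; Zhu *et al.*, 2025]. On this problem, its entire nonparametric factor disappears once the variance is known.

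## 6 Conclusion

We determined, up to logarithms, the worst-case price of adapting to the variance and the number of labels needed to certify a tuned rate. Adaptation is nearly free for balanced splits and polynomially expensive for large test sets.

Three questions remain open. For $u>m^{5/3}$, Theorems 2 and 6 leave a gap in the number of labels needed without a certificate. For large $u$, our sharp upper bounds do not cover tuned learners that read the test inputs. We also have not determined the price at every split for sampling without replacement.

## References

[Breiman, 1996] L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

[Brown and Low, 1996] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

[Carmon and Hinder, 2024] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *COLT*, 2024.

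[Chapman and Robbins, 1951] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22, 1951.

[Dubhashi and Ranjan, 1998] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

[Even-Dar *et al.*, 2008] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

[Foster and Syrgkanis, 2023] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51, 2023.

[Goldman *et al.*, 1995] S. A. Goldman, M. J. Kearns, and R. E. Schapire. On the sample complexity of weakly learning. *Information and Computation*, 117, 1995.

[Ingster and Suslina, 2003] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

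[Kong and Valiant, 2018] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[Lepski, 1990] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

[Li, 1989] K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1989.

[Maurer and Pontil, 2009] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[Namkoong and Duchi, 2017] H. Namkoong and J. C. Duchi. Variance-based regularization with convex objectives. In *NeurIPS*, 2017.

[Tolstikhin *et al.*, 2014] I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

[Vapnik, 1998] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Xu and Zeevi, 2024] Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. *Mathematics of Operations Research*, 2024.

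[Yang, 2026] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

[Zhu *et al.*, 2025] B. Zhu, S. Li, and Y. Liu. Towards improved risk bounds for transductive learning. In *IJCAI*, 2025.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 2

For $u=\infty$ the claim follows from the definition. Let $u<\infty$, and let $E$ be the event $\{R_u(g)>R(w)+\epsilon\}$. By Markov's inequality, with probability at least $1-m^{-7}$ the output $g$ satisfies $P^u(E)\le1/m$. Fix such a $g$, and define

$$\frac{dQ}{dP}=1+\lambda(\ell_g-R(g)),\qquad \lambda=\frac{2\omega}{\nu(g)} .$$

Since $\nu(g)\ge\sqrt{L/m}\ge4\omega$, we have $\lambda\le\frac12$. By Cauchy–Schwarz,

$$Q^u(E)\le\Big(P^u(E)\,\big(1+\lambda^2V(g)\big)^u\Big)^{1/2}\le\big(m^{-1}e^{L/4}\big)^{1/2}<\tfrac12 .$$

Under $Q$, the variance of $\ell_g$ is at most $\frac32V(g)$, and its mean is

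$$Q\ell_g=R(g)+\lambda V(g)\ge R(g)+2\omega\nu(g)-\frac L{2m}.$$

Chebyshev's inequality gives $Q^u\big(R_u(g)<Q\ell_g-\omega\nu(g)\big)\le24/L\le\frac12$. Some test sample therefore lies outside both events. For that sample,

$$R(g)+\omega\nu(g)-\frac L{2m}\le R_u(g)\le R(w)+\epsilon .$$

The claim follows because $\epsilon\ge L/m$. ∎

### A.2 Proof of Lemma 3

Let $dQ=(1+\varphi)\,dP$. Then $\mathrm{Var}_Q(\ell_w)\le\frac32V(w)$, so Lemma 2 applies under $Q$. Hence the event $E=\{Q\ell_g>Q\ell_w+2\epsilon\}$ has probability at most $m^{-7}$ when the training sample is drawn from $Q$.

The identity $\frac1{1+\varphi}=1-\varphi+\frac{\varphi^2}{1+\varphi}$ gives $P\frac1{1+\varphi}\le1+2P\varphi^2$. By Cauchy–Schwarz, the probability of $E$ under $P$ is at most

$$m^{-7/2}\,(1+2P\varphi^2)^{m/2}\le m^{-7/2}e^{L/4}\le m^{-3}.$$

Finally, $Q\ell_g=R(g)+P(\varphi\ell_g)$, and $Q\ell_w\le R(w)+\sqrt{V(w)\,P\varphi^2}\le R(w)+\epsilon$. ∎

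### A.3 Proof of Theorem 1

In this proof we extend $R$ linearly to formal mixtures and put $J_k=R+\omega_k\hat\nu$. Note that $\omega/6\le\omega_k\le\omega/3$. By (1) and Lemmas 1 and 2, with probability at least $1-CL/m$,

$$\nu(g_k)\le3\hat\nu(g_k),\qquad |\hat R(g_k)-R(g_k)|\le6\,\hat\nu(g_k)\sqrt{L/m}\qquad\text{for all }k, \tag{2}$$

$$R(g_k)+\tfrac\omega3\hat\nu(g_k)\le R(w)+2\epsilon_k\qquad\text{for all }k\ge k^*. \tag{3}$$

We work on this event.

**Step 1: each step does little harm.** Suppose $h'$ is proposed at step $k$. By (2) and linearity, the error in estimating $J_k(h')-J_k(h_{k+1})$ is at most

$$6\sqrt{L/m}\;\lambda\big(\hat\nu(g_k)+\hat\nu(h_{k+1})\big)\le\gamma_k .$$

A rejected proposal is therefore worse than $h_{k+1}$, and an accepted one is worse by at most $2\gamma_k$. Since $J_k\le J_{k+1}$, we get

$$J_k(h_k)\le J_k(h'),\qquad J_k(h_k)\le J_{k+1}(h_{k+1})+2\gamma_k . \tag{4}$$

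The second inequality also holds when nothing is proposed.

**Step 2: each valid step halves the excess.** We claim that

$$J_k(h_k)\le R(w)+2\epsilon_k\qquad\text{for }\max\{j,k^*\}\le k\le K. \tag{5}$$

For $k=K$ this follows from (3). Assume it for $k+1$, so that $J_{k+1}(h_{k+1})\le R(w)+4\epsilon_k$. We use $J_k=J_{k+1}-\alpha\hat\nu$ and $\alpha t_k=2\epsilon_k$.

- If $\hat\nu(h_{k+1})\ge t_k$, then $J_k(h_k)\le R(w)+4\epsilon_k-2\epsilon_k$.
- If $h'$ is proposed with $\lambda=1$, then (3) and (4) give (5).
- If $\lambda<1$, then $\hat\nu(h')\ge t_k$. Also $J_{k+1}(h')\le R(w)+4\epsilon_k$, by (3) and linearity. Thus $J_k(h')\le R(w)+2\epsilon_k$, and (4) gives (5).

**Step 3: the remaining steps.** Let $\pi=\min\{\sqrt{u/m},m^{1/4}\}$, so that $2^j\le\pi$. If $k^*\le j$, then (5) gives $J_j(h_j)\le R(w)+2\pi\epsilon_{k^*}$. If $k^*>j$, then (4) and (5) give

$$J_j(h_j)\le R(w)+2\epsilon_{k^*}+2\sum_{k=j}^{k^*-1}\gamma_k .$$

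When $u\le m^{3/2}$, we use $\gamma_k\le CL\sqrt{u/m}\,\epsilon_k$ and sum the geometric series. When $u>m^{3/2}$, we use $\sum_k\gamma_k\le24L\sqrt{L/m}$ and $\epsilon_{k^*}\ge Lm^{-3/4}$. In all cases,

$$J_j(h_j)\le R(w)+CL\pi\,\epsilon_{k^*}.$$

**Step 4: the test set.** By convexity, the loss of $h_j$ is at most the corresponding mixture of the $\ell_{g_k}$. By (2), this mixture has standard deviation at most $3\hat\nu(h_j)$. Apply Bernstein's inequality on the test set at confidence $1-e^{-cL}$, with $c$ small. It gives

$$R_u(h_j)\le R(h_j)+\tfrac\omega6\hat\nu(h_j)+\tfrac Lm\le J_j(h_j)+\epsilon_0 .$$

Since $\epsilon_{k^*}\le2\Phi(2V(w))$, the theorem follows. ∎

### A.4 Proof of Theorem 2

By Lemma 1, with probability at least $1-8L/m$, every $k$ satisfies

$$Pf_k+2\nu_n(f_k)\sqrt{L/n}\ \le\ U_k\ \le\ Pf_k+38\,\nu_n(f_k)\sqrt{L/n}. \tag{6}$$

Convexity gives $\ell_{\hat g}\le f_{\hat k}$, so $R(\hat g)\le U$. If $u\ge n$, Lemma 1 on the test set also gives $R_u(\hat g)\le U$. It remains to bound $U_{k^*}$. We drop the index $k^*$ and write $\epsilon=\epsilon_{k^*}$.

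**Step 1: the total margin is large.** Put

$$s_i=R(w)+4\epsilon-R(g_i),\qquad W=\sum_iq_is_i .$$

By Lemmas 1 and 2, with probability at least $1-5B/m$, all $i$ satisfy

$$\tfrac13\le q_i\nu(g_i)\le3,\qquad s_i\ge\omega\nu(g_i)+2\epsilon .$$

Since $q_i\ge1$, we have $q_is_i\ge\omega/3+L/m$. The choice of $B$ then gives

$$W\ge\frac{C_1L}{12\sqrt m}. \tag{7}$$

**Step 2: the weighted losses concentrate.** In the Hilbert space $L_2(P)\oplus\mathbb R$, define

$$\xi_i=\big(\ell_{g_i}-R(g_i),\ \sqrt{L/m}\big),\qquad q_i'=\min\{q_i,\,3/\nu(g_i)\},\qquad v_i=q_i'\xi_i .$$

Then $\|\xi_i\|=\nu(g_i)$, so the $v_i$ are i.i.d. with $\|v_i\|\le3$. On the event of Step 1, $q_i'=q_i$.

Let $\bar v=\mathbb Ev_1$. The norm of $\sum_i(v_i-\bar v)$ has expectation at most $3\sqrt B$. By the bounded differences inequality, with probability at least $1-1/m$,

$$\Big\|\sum_iv_i-B\bar v\Big\|\le8\sqrt{BL}.$$

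With $\zeta=\bar v/\|\bar v\|$, it follows that

$$\Big\|\sum_iv_i\Big\|\le B\|\bar v\|+8\sqrt{BL}\le\sum_i\langle v_i,\zeta\rangle+16\sqrt{BL}. \tag{8}$$

**Step 3: the margin controls the common direction.** Let

$$\psi=\frac{\mathbb E\big[q_1'(\ell_{g_1}-R(g_1))\big]}{\mathbb Eq_1'},\qquad N=\sqrt{P\psi^2+L/m}.$$

Then $|\psi|\le1$, $P\psi=0$ and $\zeta=(\psi,\sqrt{L/m})/N$. The deterministic function $\varphi=\sqrt{L/m}\,\psi/(2N)$ satisfies the conditions of Lemma 3. So with probability at least $1-Bm^{-3}$, every $i$ satisfies

$$\frac12\sqrt{\frac Lm}\,\langle\xi_i,\zeta\rangle\le P(\varphi\ell_{g_i})+\frac L{2m}\le s_i-\epsilon+\frac L{2m}\le s_i .$$

Insert this into (8), and use $n=Bm$ and (7). For $C_1$ large enough,

$$\sqrt{\frac Ln}\,\Big\|\sum_iv_i\Big\|\le\frac{2W}{\sqrt B}+\frac{16L}{\sqrt m}\le\frac W{38}.$$

**Step 4: conclusion.** Write $q=\sum_iq_i$. We have

$$Pf=R(w)+4\epsilon-\frac Wq,\qquad \sqrt{\mathrm{Var}_P(f)}\le\frac1q\Big\|\sum_iv_i\Big\| .$$

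By (6) and Step 3,

$$U\le U_{k^*}\le R(w)+4\epsilon+\frac{38L}n\le R(w)+5\epsilon\le R(w)+10\,\Phi(2V(w)).$$

Since $B\le C\sqrt m$, the failure probabilities sum to at most $Cm^{-1/2}$. ∎

### A.5 Proof of Theorem 3

Take $r=\lceil C\log L\rceil$ labeled blocks of size $m+u$. Run every $A_k$ on each block with $u$ labels hidden, and let $M_k$ be the largest of its $r$ test errors. Choose $\hat k$ to minimize $M_k$. Run $A_{\hat k}$ with $m$ fresh labels on the real test set.

Let $\tau_k$ be the lower $0.95$-quantile of the test error of $A_k$. The probability that $M_k<\tau_k$ for some $k$ is at most $2L\cdot0.95^r\le0.01$. By (1), $M_{k^*}\le R(w)+\epsilon_{k^*}$ except with probability $rm^{-8}$. The final run is independent of $\hat k$. Hence, with probability at least $0.93$,

$$R_u\le\tau_{\hat k}\le M_{\hat k}\le M_{k^*}\le R(w)+2\,\Phi(2V(w)).\qquad∎$$

## Appendix B: Proofs for Section 5

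### B.1 The Gain from Memorization

For any $P$ on $[D]\times\{\pm1\}$, let $p_x$ be the mass of cell $x$ and $\eta_x=\mathbb E[y\mid x]$. We discard cells of zero mass and put $r=\sum_xp_x|\eta_x|$. Let $n_x$ and $S_x$ be the number of training points in cell $x$ and the sum of their labels. Let $\hat\eta_x=S_x/n_x$, with $\hat\eta_x=0$ for an empty cell.

**Lemma 4.** *With $m$ training points, with probability at least $1-m^{-9}$,*

$$G:=\sum_xp_x\eta_x\hat\eta_x\ \ge\ \frac{r^2}{16}-\frac{CL^2}m .$$

*Proof.* Call a cell heavy if $p_x\ge100L/m$, and light otherwise. By Chernoff's bound, with probability at least $1-m^{-11}$, every heavy cell has $n_x\ge mp_x/2$. On this event, $p_x/n_x\le100L/m$ for every occupied cell.

Let $H=\sum_{x:\,n_x\ge1}p_x\eta_x^2$. Given the inputs,

$$G-H=\sum_{i\le m}\frac{p_{x_i}\eta_{x_i}}{n_{x_i}}\,(y_i-\eta_{x_i})$$

is sub-Gaussian with variance proxy $\sum_{x:\,n_x\ge1}p_x^2\eta_x^2/n_x\le100LH/m$. So $G\ge H/2-CL^2/m$, except with probability $m^{-11}$.

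The occupancy indicators are negatively associated, so Chernoff's bound applies to their nonnegative weighted sums [Dubhashi and Ranjan, 1998]. Light cells have weights $p_x\eta_x^2\le100L/m$. Their contribution to $H$ is therefore at least half its mean minus $CL^2/m$, except with probability $m^{-11}$. All heavy cells are occupied, and $\Pr(n_x\ge1)\ge\frac12\min\{1,mp_x\}$. Hence

$$H\ge\frac{H_0}4-\frac{CL^2}m,\qquad H_0=\sum_xp_x\min\{1,mp_x\}\,\eta_x^2 .$$

Finally, Cauchy–Schwarz gives

$$r^2\le H_0\sum_x\frac{p_x}{\min\{1,mp_x\}}\le H_0\Big(1+\frac Dm\Big)\le2H_0 .\qquad∎$$

### B.2 Proof of Theorem 4

**Part (i).** Let $\hat g(x)=(0,\hat\eta_x)$. By Lemma 4 and Hoeffding's inequality, with probability at least $1-2m^{-9}$,

$$R_u(\hat g)\le\frac12-\frac{r^2}{128}+C\Big(\Delta+\frac{L^2}m+\sqrt{\frac Lu}\Big). \tag{9}$$

Since $\sigma r\le r^2/16+4\sigma^2$, every $w\in\mathcal W$ has

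$$R(w)\ge\frac12+\frac18\min\{0,\,4\sigma^2-\sigma r\}\ge\frac12-\frac{r^2}{128}.$$

This proves the claim for $V>\sigma^2/128$.

For $V\le\sigma^2/128$, let $\hat r=\frac1m\sum_x|S_x|$. Output $\hat g$ if $\hat r\ge\frac12$, and $w_0$ otherwise. We have

$$|\hat r-r|\le\sum_x|S_x/m-p_x\eta_x|,$$

and the right side has mean at most $\sqrt{D/m}\le0.1$. By bounded differences, it is at most $0.2$ except with probability $e^{-m/200}$. There are two cases.

- If $\hat r\ge\frac12$, then $r\ge0.3$. For large $m$, (9) gives $R_u(\hat g)\le\frac12-c\le\frac12-\frac\sigma8\le R(w)$ for every $w\in\mathcal W$.
- If $\hat r<\frac12$, then $r<0.7$. Every $w_s$ then has $V(w_s)\ge\sigma^2(1-r^2)/64>\sigma^2/128$. The only eligible comparator is $w_0$, and $R_u(w_0)=R(w_0)$.

The total failure probability is below $m^{-8}$.

**Indistinguishability.** Put $\theta=12\sigma$. The likelihood ratio of $P_s^n$ to $P_0^n$ is $\Lambda_s=\prod_{i\le n}(1+\theta s_{x_i}y_i)$. For independent uniform $s,s'$,

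$$\mathbb E_{P_0}(\mathbb E_s\Lambda_s)^2=\mathbb E_{s,s'}\Big(1+\frac{\theta^2\langle s,s'\rangle}D\Big)^n\le\exp\Big(\frac{n^2\theta^4}{2D}\Big)\le\exp(Cc_0^2).$$

For small $c_0$, the laws $P_0^n$ and $\mathbb E_sP_s^n$ are therefore within total variation $0.01$. The test inputs are uniform and independent of $s$, so seeing them does not change this distance.

**Part (iii).** Under $P_0$ every predictor has risk at least $\frac12$. So $U\ge\frac12$ with probability at least $0.9$ under $P_0$, and at least $0.89$ under the mixture. It remains to note that $\frac12=R(w_s)+\sigma^2$.

**Part (ii).** Let $(a_i,b_i)$ be the action on the $i$th test point, and let $\kappa_i=\sigma a_i+b_i$. Then

$$R_u=\frac12+\frac{F-Y}8,\qquad F=\frac1u\sum_i\big(4\sigma^2|a_i|+\Delta|b_i|\big),\qquad Y=\frac1u\sum_i\kappa_iy_i .$$

Since $\Delta\le\sigma^2$, we have $\frac1u\sum_i|\kappa_i|\le F/\Delta$. Let $t=c_1\Delta\sqrt{m/n}/L$ for a small constant $c_1$.

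Suppose that $\Pr_{P_0}(R_u\ge\frac12+\frac t8)<0.2$. Under $P_0$, the variable $Y$ is symmetric given the learner's observations and internal randomness. Hence $\Pr_{P_0}(F\ge t)<0.4$.

By Bernstein's inequality, the $n$ training points satisfy $\max_x|S_x|\le CL\sqrt{n/m}$ with $P_0$-probability at least $0.99$. So under the mixture, the event

$$E=\Big\{F<t,\ \max_x|S_x|\le CL\sqrt{n/m}\Big\}$$

has probability at least $0.58$.

Condition on observations and internal randomness in $E$. The signs $s_x$ are then independent, with means $\mu_x=\tanh(S_x\operatorname{artanh}\theta)$, and $|\mu_x|\le2\theta|S_x|$. We can generate the test labels as follows, with all choices independent.

- Mark cell $x$ with probability $|\mu_x|$. Set $s_x=\operatorname{sign}\mu_x$ if it is marked, and toss a fair coin otherwise.
- Mark test point $i$ with probability $\theta$. Set $y_i=s_{x_i}$ if it is marked, and toss a fair coin otherwise.

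Call a test point *forced* if both it and its cell are marked, and let $Y'=\frac1u\sum_{i\text{ forced}}|\kappa_i|$. Given the marks, reversing all the fair coins reverses every unforced label. So $Y\le Y'$ with conditional probability at least $\frac12$. Moreover, for $c_1$ small enough,

$$\mathbb EY'\le\theta\,\max_x|\mu_x|\,\frac t\Delta\le C\sigma^2L\sqrt{\frac nm}\,\frac t\Delta\le0.4\,\sigma^2 .$$

By Markov's inequality, $Y'\le4\sigma^2$ with probability at least $0.9$.

Altogether, $Y\le4\sigma^2$ with probability at least $0.58\cdot0.9\cdot\frac12>0.26$. On that event,

$$R_u\ge\frac12-\frac{\sigma^2}2=R(w_s)+\frac{\sigma^2}2 .$$

For $u=\infty$, averages over test points become averages over cells. The same argument applies with $Y=\frac\theta D\sum_x\kappa_xs_x$ and $Y'=\frac\theta D\sum_{x\text{ marked}}|\kappa_x|$. ∎

### B.3 Proofs of Theorems 5 and 6

We have $\Phi(0)=L/m$. Under $P_s$, the quantity $\Phi(2V(w_s))$ is at most

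$$\bar\Phi:=C\Big(\sigma\sqrt{\frac Lm}+\Delta+\frac{L^2}m+\sqrt{\frac Lu}\Big).$$

By Theorem 4(ii), attaining $\Phi$ at price $\Gamma$ with $n$ labels requires

$$\Gamma\ge\min\Big\{\frac{c\,\Delta m}{L^2}\sqrt{\frac mn},\ \frac{\sigma^2}{2\bar\Phi}\Big\}. \tag{10}$$

By Theorem 4(iii), certifying it requires $\Gamma\ge\sigma^2/\bar\Phi$.

For Theorem 5, take $n=2m$, $\sigma^2=c_0/(2\sqrt m)$ and $\Delta=m^{-3/4}$. Then $\bar\Phi\le C\sqrt L\,(m^{-3/4}+u^{-1/2})$, and (10) gives the lower bound. The upper bound is Theorem 1.

For Theorem 6, take $\sigma^2=c_0\sqrt m/n$ and $\Delta=c_2\sigma^2/\Gamma$, with $c_2$ small. Suppose that

$$n\le c\min\{\sqrt{mu},m^{3/2}\}/(\Gamma L)^2 .$$

Then $\sigma^2\ge(c_0/c)\,(\Gamma L)^2\max\{u^{-1/2},m^{-1}\}$. For $c$ small enough this gives $\bar\Phi<\sigma^2/(2\Gamma)$, which rules out certification.

The first term in (10) is a constant multiple of $m^2/(n^{3/2}\Gamma L^2)$. If also $n\le c\,m^{4/3}/(\Gamma L)^2$ with $c$ small, this term exceeds $\Gamma$ too, which rules out attainment. ∎

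### B.4 Proof of Theorem 7

**Part (i).** Take $n=2m$, $\sigma^2=d/m$ and $\Delta=\sqrt d/m$. Let $M=\lceil m^2\exp(2n\theta^2)\rceil$. Since $n\theta^2=288d$ and $d\ge L$, we have $\log(M+1)\le Cd$.

Draw $s^1,\dots,s^M$ independently and uniformly from $\{\pm1\}^D$. For a training sample, put

$$Z=\sup_H\Big|\frac1M\sum_{k=1}^M\Lambda_{s^k}\mathbf 1\{s^k\in H\}-\mathbb E_s\,\Lambda_s\mathbf 1\{s\in H\}\Big|,$$

where $H$ ranges over affine halfspaces of $\mathbb R^D$. These have VC dimension $D+1$. We apply symmetrization, Sauer's lemma and the maximal inequality for Rademacher sums, and then average over the sample. Since $\mathbb E_{P_0}\Lambda_s^2=(1+\theta^2)^n$,

$$\mathbb E_{s^1,\dots,s^M}\,\mathbb E_{P_0}Z\le C\sqrt{\frac{D\exp(n\theta^2)\log M}{M}}\le C\sqrt{\frac{\log M}{\sqrt M}}\le0.01 .$$

Fix $s^1,\dots,s^M$ with $\mathbb E_{P_0}Z\le0.01$, and restrict the class to $\{w_0,w_{s^1},\dots,w_{s^M}\}$. The tuned rate of Theorem 4(i) remains valid.

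The risk of a fixed predictor under $P_s$ is affine in $s$. So the event $\{R\ge\frac12-\frac{\sigma^2}2\}$ has the form $\{s\in H\}$, where the halfspace $H$ is determined by the learner's output. For every learner, the probability of this event changes by at most $0.01$ when the uniform prior on $\{\pm1\}^D$ is replaced by the uniform prior on $s^1,\dots,s^M$.

Theorem 4(ii) therefore holds for the restricted class, with $0.25$ in place of $0.26$, and (10) still applies. Since $\bar\Phi\le CL^{3/2}\sqrt d/m$, we get $\Gamma\ge c\sqrt d/L^2$.

**Part (ii).** Use (i) with $d=c\,m^{\rho/(1+\rho)}$. Every loss function in the class is within $\sigma$ of the constant $\frac12$, so the entropy vanishes for $\varepsilon\ge\sigma$. For $\varepsilon<\sigma$ it is at most

$$Cd\le C(m/d)^\rho=C\sigma^{-2\rho}\le C\varepsilon^{-2\rho}.$$

The price is at least $c\sqrt d/L^2\ge c\,m^{\rho/(2+2\rho)}/L^2$. ∎
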